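# The Price of the Weak Pareto Boundary: Near-Optimal Population–Evaluation Trade-offs under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—A weak Pareto boundary ($WPB$) confronts a multi-objective evolutionary algorithm (MOEA) with a dilemma: rules that remove dominance-resistant solutions (DRSs) also tend to remove small parts of the Pareto front. This paper determines the cost of resolving the dilemma in the sampling model behind the degree of dominance resistance (DDR). Offspring are uniform on the feasible objective region, taken here to be an upward-closed subset of the unit cube. Every returned point must lie within $\varepsilon$ of the front, and every solution of DDR at most $D$ must be strictly dominated by a feasible point within $\varepsilon$ of the returned set. Fix $\varepsilon<1/3$ and the number $m$ of objectives, and let the population size $\mu$ lie between a constant and $D$. Up to logarithmic factors, the worst-case number of evaluations is $D+D^{2-1/(m-1)}/\mu$. On each problem with a nondegenerate, piecewise smooth $WPB$ of largest category $\nu$, and for small $\varepsilon$, the best algorithm that is correct on all problems needs $D+D^{2-1/\nu}/\mu$ expected evaluations, again up to logarithmic factors. The lower bounds hold for every selection rule with polylogarithmically many auxiliary bits per individual. One algorithm, which knows nothing about the $WPB$, attains all of them.

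**Index Terms**—Multi-objective optimization, weak Pareto boundary, dominance resistance, population size, memory–sample trade-off.

## I. Introduction

An MOEA sees many solutions and can keep only a few. The choice is hard near a $WPB$, the part of the boundary that is weakly Pareto-optimal but not Pareto-optimal. A solution there may be far from the Pareto front ($PF$) and yet almost never meet an offspring that dominates it [2]. Relaxed dominance relations discard such DRSs without waiting, but they can discard true parts of the $PF$ as well. Wang *et al.* [3] documented this dilemma for existing strategies.

Zheng, Deng and Wang [1] classified $WPB$s by their category $\nu$, the number of objectives that cannot be improved for free. Assuming uniform offspring, they found that the DDR at distance $\Delta$ from such a boundary grows like $\Delta^{-\nu}$. None of the MOEAs they tested handled all their problems, and they called for strategies that do.

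The DDR is the waiting time of one particular mechanism, elimination by dominance. It does not say whether a better selection rule could avoid the difficulty, or whether the category matters for algorithms not yet designed.

This paper answers both questions for uniform offspring on an upward-closed region. The task, stated in Definition 3, is to return no DRS while accounting for every solution of DDR at most $D$. The accuracy $\varepsilon$ and the number $m$ of objectives are fixed, and rates are stated up to logarithmic factors. The contributions are as follows:

- **A lower bound for every selection rule** (Section IV). If an algorithm is correct on all problems, then on each problem its memory times its number of evaluations is at least a truncated second moment of the DDR away from the $PF$. Individuals may be stored as exact real vectors.
- **A matching algorithm** (Section V). It needs no information on the category, shape, size or location of the $WPB$.
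- **The cost of each category** (Section VI). For a nondegenerate, piecewise smooth $WPB$ of largest category $\nu$, small $\varepsilon$, and $\mu$ above a constant, the optimal expected cost is
$$
D+\frac{D^{2-1/\nu}}{\mu}.
$$
The worst case over all regions, smooth or not, is the rate for $\nu=m-1$.

Thus category 1 costs no more than waiting for a single event of probability $1/D$. Every higher category requires either polynomially more evaluations or a population of about $D^{1-1/\nu}$. For example, suppose a rule with constant memory is DRS-free after $T$ evaluations on a $WPB$ of category 2. Then on a related problem it misses, with constant probability, a part of the $PF$ that it has sampled about $T^{1/3}$ times (Corollary 1).

Archiving theory [4]–[6] gives approximation and limit guarantees for bounded archives. To our knowledge it contains no trade-off of this kind. The closest lower bounds are memory–sample trade-offs for detecting a biased coordinate, a correlation or an over-represented item [7]–[10]. Missing items have also been studied in worst-case streams [11]. From [7]–[9] we borrow the plan of cutting the stream into blocks and averaging over alternatives. Our setting additionally requires overlapping empty regions, real-valued memory and a random stopping time. Accumulating Hellinger distances along a process is an idea from [12], [13], and we prove the version we need.

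Section II gives the model, and Section III estimates the distribution of the DDR. Sections IV and V prove the two bounds, Section VI combines them, and Section VII concludes. Table I lists the main symbols.

**Table I. Notation.**

| Symbol | Description |
|---|---|
| $Z$, $P$ | Feasible objective region and the uniform law on it |
| $\mathcal H(r)$ | Volume of the feasible points below $r$ |
| $\varepsilon$, $D$ | Accuracy and sensitivity of the task |
| $\mu$, $S$, $\tau$ | Population size, auxiliary bits, number of evaluations |
| $R_\eta$ | Feasible points farther than $\eta$ from the $PF$ |
| $G_\eta$, $\Phi_\eta$ | Tail and truncated second moment of the DDR on $R_\eta$ |

## II. Preliminaries

### A. Basic Concepts

All $m\ge2$ objectives are minimized. The relations $z\le r$ and $z<r$ are meant in every coordinate. In the second case $z$ *strictly dominates* $r$. The box with these corners is $[z,r]$. Volume is written $|\cdot|$, and distances $d(\cdot,\cdot)$ use the maximum norm.

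We fix $\varepsilon\in(0,1/3)$ and take $D$ sufficiently large. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\ln D$. Constants $c,C>0$ may change from line to line. They depend on $m$ and $\varepsilon$, and on $Z$ only when $Z$ is said to be fixed.

*Definition 1:* A **region** is a compact set $Z\subset[0,1]^m$ of positive volume such that $z\in Z$ and $z\le z'\le\mathbf 1$ imply $z'\in Z$. It is **solid** if it is the closure of its interior.

The $PF$ is the set of minimal points of $Z$. A point of $Z$ is weakly Pareto-optimal if no point of $Z$ strictly dominates it. Offspring are independent with the uniform law $P$ on $Z$. These are the assumptions of [1, Section III], with its enclosure condition slightly strengthened to upward closure. As there, put
$$
\mathcal H(r)=|\{z\in Z:z\le r\}|,\qquad DDR(r)=|Z|/\mathcal H(r).
$$
The function $\mathcal H$ is continuous. Its zeros in $Z$ are exactly the weakly Pareto-optimal points.

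For $\eta>0$ let $R_\eta=\{z\in Z:d(z,PF)>\eta\}$, and define
$$
G_\eta(t)=P(R_\eta\cap\{DDR>t\}),\qquad
\Phi_\eta(t)=\int_{R_\eta\cap\{DDR\le t\}}DDR^2\,dP .
$$

### B. Weak Pareto Boundary

A *constraint on $I\subset\{1,\dots,m\}$* is an inequality $g(z_I)\ge0$, where $I\neq\emptyset$, the function $g$ is $C^1$, and all its partial derivatives are positive.

*Definition 2:* Let $1\le\nu\le m-1$. A region has a **patch of category $\nu$** at $z'<\mathbf 1$ if near $z'$ it is given by one constraint on $\nu$ objectives, with equality at $z'$.

A solid region is **of category $\nu$** if it has such a patch and satisfies the following condition. Near every weakly Pareto-optimal point outside the closure of the $PF$, it is given within the cube by a finite union of finite intersections of constraints, each on at most $\nu$ objectives.

A patch is a piece of a $WPB_{\nu,i}$ in the sense of [1]. Unions allow discontinuous fronts with $WPB$s in their gaps. For every $\nu$, an example of category $\nu$ is
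$$
\{z\in[0,1]^m:\ z_1+\dots+z_\nu\ge\tfrac14,\ \ z_1+\dots+z_m\ge\tfrac12\}.
$$

### C. Task and Algorithms

*Definition 3:* A finite set $A\subset Z$ is **pure** if $d(a,PF)\le\varepsilon$ for all $a\in A$. It is **$(\rho,t)$-complete** if every $r\in Z$ with $DDR(r)\le t$ is strictly dominated by some $z\in Z$ with $d(z,A)\le\rho$. The task is to return a pure, $(\varepsilon,D)$-complete set.

Purity excludes DRSs. Completeness says that whatever random search beats within $D$ expected evaluations is also beaten next to a returned point. As $D$ grows, the two conditions force a two-sided approximation of the whole $PF$.

*Property 1:* Let $Z$ be solid and $\delta>0$. There is $t_0$ such that, for every $\rho$, each $(\rho,t_0)$-complete set has a point within $\rho+\delta$ of every point of the $PF$.

*Proof:* Take a finite $\delta/2$-net of the $PF$ consisting of points of the $PF$. For a net point $p$, let interior points $r$ tend to $p$. By compactness and the minimality of $p$, the feasible points below $r$ converge uniformly to $p$. Fix an $r$ for which they are all within $\delta/2$ of $p$. Its DDR is finite. Let $t_0$ be the largest of these finitely many DDRs. ∎

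*Definition 4:* The state of a **$(\mu,S)$-algorithm** consists of at most $\mu$ earlier offspring, stored exactly, together with $S$ bits and the evaluation counter. On receiving an offspring, an arbitrary measurable randomized rule selects the next population from the old one and the offspring. It also updates the bits and decides whether to stop. On stopping, after $\tau$ evaluations, the algorithm returns a subset of its population.

The algorithm is **valid** if it solves the task with probability at least $2/3$ on every region with $|Z|\ge1/D$.

The rule may depend on $m,\varepsilon,D$ and may use unlimited computation. It can therefore use dominance, cones, decomposition, indicators or learned models. An offspring buffer counts toward $\mu$, and other stored quantities count toward $S$.

## III. Distribution of Dominance Resistance

### A. Boxes and Shifts

Two elementary facts are used throughout. First, for $0<b\le1$,
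$$
\Big|\Big\{s\in[0,1]^k:\prod_i s_i\le b\Big\}\Big|
=b\sum_{j<k}\frac{\ln^j(1/b)}{j!}\le b\,(1+\ln(1/b))^{k-1}. \tag{1}
$$
Second, if $X\subset\mathbb R^k$ is upward or downward closed and $Q$ is a unit cube, then
$$
|\{u\in Q:\text{exactly one of }u,\ u+\sigma\mathbf 1\text{ lies in }X\}|\le k|\sigma|. \tag{2}
$$
To see (2), move one coordinate at a time. On each line in the direction of the move, membership changes only on an interval of length at most $|\sigma|$.

For $u\in Z$ let $b(u)=\max\{|[z,u]|:z\in Z,\ z\le u\}$. By (1),
$$
b(u)\le\mathcal H(u)\le b(u)\,(1+\ln(1/b(u)))^{m-1}\le C\sqrt{b(u)}.
$$
If $\mathcal H(u)\ge D^{-7}$, the last bound gives $\ln(1/b(u))=O(\ln D)$. Hence, with $\Lambda=C\ln^{m-1}D$ for a large enough $C$,
$$
b(u)\ge\mathcal H(u)/\Lambda\qquad\text{whenever }\mathcal H(u)\ge D^{-7}. \tag{3}
$$

### B. Regions of a Given Category

*Proposition 1:* Fix a region $Z$ and $\eta>0$. The following hold for large $t$.

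(a) If $Z$ has a patch of category $\nu$ at a point of $R_\eta$, then $P(R_\eta\cap\{ct\le DDR\le t\})\ge ct^{-1/\nu}$. In particular, $\Phi_\eta(t)\ge ct^{2-1/\nu}$.

(b) If $Z$ is of category $\nu$, then $G_\eta(t)\le Ct^{-1/\nu}\ln^{m-1}t$.

*Proof:* (a) Choose $\gamma>0$ so that, within distance $2\gamma$ of the patch point $z'$, the region is $\{g(z_I)\ge0\}$, it lies in $R_\eta$, and the partial derivatives of $g$ lie in $[1/C,C]$. Let $u$ be within $\gamma$ of $z'$, with $\Delta=g(u_I)>0$ small.

The box below $u$ with sides $c\Delta$ in $I$ and $\gamma$ elsewhere lies in $Z$. Conversely, let $z\in Z$ with $z\le u$. The coordinatewise maximum of $z$ and $u-\gamma\mathbf 1$ is feasible, so it satisfies the constraint. This forces $\min\{u_i-z_i,\gamma\}\le C\Delta$ for $i\in I$. Therefore $\mathcal H(u)=\Theta(\Delta^\nu)$, which is the estimate of [1].

The points with $\Delta\in[\Delta_0,2\Delta_0]$ have volume at least $c\Delta_0$. Take $\Delta_0$ to be a large constant times $t^{-1/\nu}$.

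(b) The closure of $R_\eta$ is compact, and the DDR is bounded near points that are not weakly Pareto-optimal. It suffices to treat a small box around a weakly Pareto-optimal point, and one of the intersections $\bigcap_k\{g_k(z_{I_k})\ge0\}$ describing $Z$ there. Add the constraints $z_i\ge0$, so that every objective occurs in some $I_k$.

For a feasible $u$ in this intersection, put $s_k=g_k(u_{I_k})\in[0,C]$. The box below $u$ whose $i$th side is $c\min\{s_k:i\in I_k\}$ satisfies all the constraints, so it lies in $Z$.

Order the constraints by increasing $s_k$, breaking ties by index. Let each objective choose the first constraint that contains it, and let $k_1,\dots,k_l$ be the chosen constraints in this order. Each is chosen at most $\nu$ times, so
$$
\mathcal H(u)\ge c\,(s_{k_1}\cdots s_{k_l})^\nu .
$$

Let $i_q$ be an objective that chose $k_q$. It occurs in none of $k_1,\dots,k_{q-1}$. The substitution of $s_{k_q}$ for $u_{i_q}$, $q=1,\dots,l$, is thus triangular and injective, with Jacobian bounded below. There are finitely many patterns of choices, and (1) gives the claimed bound for each. ∎

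### C. General Analysis

An arbitrary region may have boundary steps at every scale. We show that once a set is complete at level $t$, the remainder of the region is no worse at that level than a patch of category $m-1$. The main step concerns intersections of cylinders.

*Proposition 2:* Let $W=\bigcap_{j=1}^mW_j$, where each $W_j\subset\mathbb R^m$ is open, downward closed and invariant under changes of coordinate $j$. Let $0<\sigma\le1/4$. For all $u\in W\cap[0,1]^m$ outside a set of volume $C\sigma\ln(1/\sigma)$, there is $w\in W\cap[0,2]^m$ with $w\ge u$ and $|[u,w]|\ge\sigma^{m-1}/2$.

*Proof:* Put $y=u+\sigma\mathbf 1$. By (2), we may assume $y\in W$ after discarding volume $m\sigma$. For $j\ge2$ let
$$
a_j=\sup\{a:y+ae_1\in W_j\}>0.
$$
Choose $j$ with the smallest $a_j$, and call this value $a$. If $a>1/2$, take $w=y+e_1/2$.

Suppose $a\le1/2$. The sum $y_1+a_j$ depends on neither $y_1$ nor $y_j$. So for each $j$ the case $a\le2\sigma$ has volume at most $2\sigma$, and we discard it. In the remaining case put
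$$
y'=y+\tfrac a2e_1\in W,\qquad w=y'+\tfrac\sigma a e_j .
$$
Then $w\in[0,2]^m$ and $|[u,w]|\ge\frac a2\cdot\frac\sigma a\cdot\sigma^{m-2}$.

Finally, discard the points for which $w\notin W$. Fix $j$ and all coordinates except $y_j$, which also fixes $a$. The values of $y_j$ with $y'\in W$ and $w\notin W$ lie in an interval of length at most $\sigma/a$. Integrating over $y_1$ gives at most $\int_{2\sigma}^{1/2}(\sigma/a)\,da\le\sigma\ln(1/\sigma)$. ∎

*Proposition 3:* Let $|Z|\ge1/D$, $1\le t\le D$ and $c/\ln D\le\eta\le1$. Let $A$ be $(\rho,t)$-complete, and put $Y=\{u\in Z:d(u,A)>\rho+\eta\}$. Then, uniformly in $Z$ and $A$,
$$
\int_Y\min\{DDR,2t\}\,dP=\tilde O\big(t^{1-1/(m-1)}\big).
$$

*Proof:* Starting from $a=0$, cover $[0,1-D^{-2}]$ by consecutive intervals $[a,a+\delta]$ with $\delta=\min\{\eta/2,(1-a)/2\}$. This takes $O(\ln D)$ intervals, so their $m$-fold products form $\tilde O(1)$ cells. The uncovered part of $Z$ has probability at most $m/D$ and contributes at most $2m$.

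Fix a cell $Q$ containing a point $u_0\in Y$. Rescale each coordinate affinely so that $Q=[0,1]^m$. The original cube now contains $[0,2]^m$. Since $[u_0,u_0+\mathbf 1]\subset Z$, the new volume $V$ of $Z$ is at least 1, and $DDR=V/\mathcal H$. In the original distance, every point of $[-1,2]^m$ is within $\eta$ of $u_0$, and hence farther than $\rho$ from $A$.

Let $W_j$ be the set of points that lie outside $Z+\mathbb R^m_+$ after their $j$th coordinate is replaced by $-1$. These sets satisfy the assumptions of Proposition 2. We split $Q\cap Z$ according to them.

*Points in $W$.* If $w\in W\cap[0,2]^m\cap Z$, then all feasible points below $w$ lie in $[-1,2]^m$. Completeness therefore forces $\mathcal H(w)<V/t$. Apply Proposition 2 with $\sigma=(2V/t)^{1/(m-1)}$. Every point of $W\cap Q\cap Z$ must belong to the exceptional set, so
$$
|W\cap Q\cap Z|=\tilde O(\sigma).
$$
This bound is trivial if $\sigma>1/4$. Dividing by $V\ge1$ gives probability $\tilde O(t^{-1/(m-1)})$, which suffices because the integrand is at most $2t$.

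*Points outside some $W_j$.* Let $x\ge1$ and $\sigma=(V/x)^{1/(m-1)}$. If $u\in Q\cap Z$ and $u-\sigma\mathbf 1\notin W_j$, then $Z$ contains the box below $u$ with side $u_j+1$ in direction $j$ and sides $\sigma$ elsewhere. Hence $DDR(u)\le x$. By (2),
$$
P\big((Q\setminus W_j)\cap\{DDR>x\}\big)\le m\sigma/V\le mx^{-1/(m-1)}.
$$
Integrate over $1\le x\le2t$, and sum over $j$ and over the cells. ∎

## IV. Lower Bound for Every Selection Rule

A thin notch cut into a $WPB$ turns a DRS into a new part of the $PF$. To notice the notch, an algorithm must observe that offspring no longer fall there. We first show that a small memory can watch only a few possible notches at a time.

### A. Detecting an Empty Set

*Proposition 4:* Let $N_1,\dots,N_M\subset Z$ satisfy $P(N_i)\le1/n$, where $n\ge2$. Assume that each point lies in at most $\kappa M$ of them, and put $P_i=P(\cdot\mid Z\setminus N_i)$. Suppose a $(\mu,S)$-algorithm stops and returns a set with a given property with probability at least $2/3$ under $P$, and at most $1/3$ under each $P_i$. Then, under $P$,
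$$
\mathbb E\tau\ge\frac n3\qquad\text{and}\qquad
\mathbb E\tau\ge\frac{c\,n}{\kappa\,(S+\mu\ln n)}.
$$

*Proof:*

*1) Setup.* Deleting the offspring in $N_i$ turns a $P$-stream into a $P_i$-stream. The two runs agree unless the $P$-run meets $N_i$, which has probability at most $\mathbb E\tau/n$. This proves the first bound.

For the second, let offspring arrive at the times of a unit-rate Poisson process that the algorithm does not see. Cut time into blocks of length $n$. Under $P_i$ use the stream with deletions. A block is then a $P$-block conditioned on the event $E_i$ that it has no point in $N_i$. Note that $\Pr(E_i)\ge1/e$.

Regard a stopped algorithm as an absorbing state that holds its output and a stop flag. The states $s_0,s_1,\dots$ between blocks form a Markov chain, with kernel $\mathcal K$ under $P$ and kernel $\mathcal K_i\ll\mathcal K$ under $P_i$. Put
$$
h_i(s)=\tfrac12\int\Big(\sqrt{d\mathcal K(s,\cdot)}-\sqrt{d\mathcal K_i(s,\cdot)}\Big)^2 .
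$$

*2) One block.* We claim that for every state $s$,
$$
\frac1M\sum_ih_i(s)\le C\kappa\,(S+\mu\ln n). \tag{4}
$$
Given $s$, the next state is a function of $y=(l,a,z_1,\dots,z_k)$, where:

- $l$ is the number of offspring processed in the block;
- $a$ records the bits, the stop flag and the old members kept, and has at most $2^{S+1+\mu}$ values;
- $z_1,\dots,z_k$, with $k\le\mu$, are the new members in order of arrival.

Let $\lambda$ be counting measure on $(l,a,k)$ times $(nP)^{\otimes k}$.

We use the multivariate Mecke formula [15, Theorem 4.4]. For a Poisson process, it equates the expected sum of a nonnegative function over ordered $k$-tuples of distinct points with the intensity integral of its expectation after those $k$ points are added to the process.

Accordingly, let $B_y$ be the event that a block, with $z_1,\dots,z_k$ added at independent uniform times, produces $y$ with the added points as the new members. The $\lambda$-densities of $y$ under $P$ and $P_i$ are
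$$
q(y)=\Pr(B_y),\qquad
q_i(y)=\mathbf 1[z_1,\dots,z_k\notin N_i]\,\Pr(B_y\mid E_i).
$$
Here $E_i$ refers to the block before the addition. Consequently,
$$
2h_i(s)\le\Pr(\text{a new member lies in }N_i)
+\int\Big(\sqrt{\Pr(B_y)}-\sqrt{\Pr(B_y\mid E_i)}\Big)^2d\lambda . \tag{5}
$$
The first term averages over $i$ to at most $\kappa\mu$.

For $q(y)>0$, let $\mathrm{KL}_i(y)$ be the relative entropy of the block's restriction to $N_i$, conditioned on $B_y$, with respect to its unconditioned law. By Bayes' rule, the integrand in (5) equals
$$
\frac{q(y)}{\Pr(E_i)}\Big(\sqrt{\Pr(E_i)}-\sqrt{\Pr(E_i\mid B_y)}\Big)^2\le e\,q(y)\,\mathrm{KL}_i(y).
$$
The inequality holds because relative entropy bounds the squared Hellinger distance.

Next we apply Shearer's argument [14]. The restrictions of the block to the atoms of the Venn diagram of the $N_i$ are independent. Order the atoms. The chain rule writes the relative entropy of the whole conditioned block, which is at most $\ln(1/q(y))$, as a sum of nonnegative terms, one per atom. By the chain rule and convexity, $\mathrm{KL}_i(y)$ is at most the sum of the terms of the atoms inside $N_i$. Each atom is used at most $\kappa M$ times, so
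$$
\frac1M\sum_i\mathrm{KL}_i(y)\le\kappa\ln(1/q(y)).
$$

Finally, $\mathbb El\le n$, so Jensen's inequality gives
$$
\int q\ln\frac1q\,d\lambda
\le1+\ln\int e^{-l/n}d\lambda
\le1+\ln\big(2^{S+1+\mu}(n+1)^{\mu+1}\big).
$$
This proves (4).

*3) All blocks.* Under $P$, the expected number of blocks begun before stopping is at most $1+\mathbb E\tau/n\le4\mathbb E\tau/n$. Also, $h_i$ vanishes at stopped states. By (4), some index $i$ satisfies
$$
x:=\mathbb E\sum_bh_i(s_b)\le C\kappa\,(S+\mu\ln n)\,\mathbb E\tau/n. \tag{6}
$$
It remains to bound $x$ below by a constant.

Put $\gamma=1/200$. Define a hybrid process that uses $\mathcal K_i$ at step $b$ if $h_i(s_0)+\dots+h_i(s_b)\le\gamma$, and uses $\mathcal K$ otherwise. Let $\ell_b$ be its one-step likelihood ratio against $\mathcal K$. Let $\tilde h_b$ equal $h_i(s_b)$ in the first case and 0 in the second.

Under $P$, the conditional mean of $\sqrt{\ell_b}$ is $1-\tilde h_b$. Thus $\prod_b\sqrt{\ell_b}/(1-\tilde h_b)$ has mean 1 over any finite horizon. Since $\prod_b(1-\tilde h_b)\ge1-\gamma$, we get $\mathbb E\prod_b\sqrt{\ell_b}\ge1-\gamma$. The hybrid and the $P$-process are therefore within total variation distance $\sqrt{2\gamma}=1/10$.

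On paths with $\sum_bh_i(s_b)\le\gamma$, the hybrid law agrees with the law under $P_i$. The other paths have $P$-probability at most $x/\gamma$. Letting the horizon grow gives
$$
\tfrac13\ge\tfrac23-x/\gamma-\tfrac1{10}.
$$
Hence $x\ge\gamma/5$, and (6) finishes the proof. ∎

### B. Notches in the $WPB$

*Theorem 1:* On every region with $|Z|\ge2/D$, every valid $(\mu,S)$-algorithm satisfies
$$
\mathbb E\tau\ \ge\ \frac{c\,\Phi_{3\varepsilon}(\varepsilon^mD)}{(S+\mu\ln D)\ln^mD}. \tag{7}
$$
If $Z$ is fixed and solid, and $R_{3\varepsilon}$ contains a weakly Pareto-optimal point, then also $\mathbb E\tau\ge\varepsilon^mD/3$ for large $D$.

*Proof:* For $u\in R_{3\varepsilon}$ with $2\le DDR(u)\le\varepsilon^mD$, define the notch and the notched region by
$$
N_u=\{z\in Z:z<u,\ d(z,u)>\varepsilon\},\qquad Z_u=Z\setminus N_u .
$$
The notch is relatively open and downward closed in $Z$, and $P(N_u)\le1/DDR(u)\le1/2$. So $Z_u$ is a region of volume at least $1/D$, and it contains $u$.

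The map $z\mapsto u+\varepsilon(z-u)$ sends the points of $Z$ below $u$ to points of $Z_u$ below $u$. The DDR of $u$ in $Z_u$ is therefore at most $\varepsilon^{-m}DDR(u)\le D$.

In $Z_u$, every strict dominator of $u$ is within $\varepsilon$ of $u$. A complete set for $Z_u$ must thus contain a point within $2\varepsilon$ of $u$, and that point is farther than $\varepsilon$ from the $PF$ of $Z$. Hence the property "pure for $Z$" has probability at least $2/3$ on $Z$ and at most $1/3$ on each $Z_u$.

We now bound the overlap of the notches. For $n=2,4,8,\dots$ let
$$
U_n=R_{3\varepsilon}\cap\{n\le DDR<2n\}\cap\{DDR\le\varepsilon^mD\},
$$
and suppose $P(U_n)>0$. If $z\in Z$ and $z<u\in U_n$, then $|[z,u]|\le\mathcal H(u)\le|Z|/n$. By (1),
$$
P(\{u\in U_n:u>z\})\le\Lambda/n\qquad\text{for every }z\in Z.
$$
Draw $u_1,\dots,u_M$ independently from $P(\cdot\mid U_n)$. By the multivariate Glivenko–Cantelli theorem, the empirical measures of the orthants $\{u>z\}$ converge uniformly in $z$. So for large $M$ the notches $N_{u_i}$ can be chosen to satisfy Proposition 4 with
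$$
\kappa=\frac{2\Lambda}{nP(U_n)}. \tag{8}
$$
That proposition gives
$$
n^2P(U_n)\le C\Lambda\,(S+\mu\ln D)\,\mathbb E\tau .
$$
Sum over the $O(\ln D)$ values of $n$. Points with $DDR<2$ add at most 4 to $\Phi_{3\varepsilon}$. This is absorbed because a complete set is nonempty, so $\mathbb E\tau\ge2/3$. Thus (7) holds.

For the last claim, let $z'\in R_{3\varepsilon}$ be weakly Pareto-optimal, and take an interior point $r$ close to it. The segment from $z'$ to the coordinatewise maximum of $z'$ and $r$ stays in $R_{3\varepsilon}$. Along it, $\mathcal H$ rises continuously from zero to a positive value. For large $D$ it therefore contains a point $u$ with $DDR(u)=\varepsilon^mD$. Apply the first bound of Proposition 4 to the single notch $N_u$. ∎

## V. A Matching Algorithm

### A. Proposed Selection Scheme

The algorithm keeps a small archive $A$ and uses the rest of its population for *trials*. A trial holds a suspect offspring $u$ and watches for its dominators. Among these it keeps the one with the largest hypervolume with respect to the reference point $u$, that is, the largest Nash product [16]. Only the winner of a completed trial can enter the archive.

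Assume $\mu_0\le\mu\le D$, where $\mu_0=2\lceil2/\varepsilon\rceil^m+4$. For a sufficiently large constant $C_1=C_1(m,\varepsilon)$, put
$$
J=\lfloor\mu/4\rfloor,\quad K=\lceil\log_2D\rceil,\quad
L=\lceil C_1\ln^mD\rceil,\quad \rho_k=\frac\varepsilon2\Big(1+\frac kK\Big).
$$

**Algorithm 1.** Start with $A=\emptyset$. Run stages $k=1,\dots,K$ by the following rules, and then return $A$.

1. An offspring is a *candidate* if, just before it is drawn, fewer than $J$ trials are running and the stage has had fewer than $L2^k$ candidates.
2. A candidate $u$ starts a trial if $d(u,A)>\rho_k$. Otherwise it is skipped.
3. The trial of $u$ inspects every later offspring. It counts those with $z<u$ and stores the one that maximizes $|[z,u]|$.
4. The trial *succeeds* when the count reaches $L$. Its stored point is then added to $A$, unless it is within $\varepsilon/2$ of $A$. A trial that has not succeeded after $L^22^k$ offspring is abandoned.
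5. The stage ends when it has had $L2^k$ candidates and no trial is running.

Archive members are more than $\varepsilon/2$ apart, so there are at most $\lceil2/\varepsilon\rceil^m\le\mu/2$ of them. The trials hold at most $2J\le\mu/2$ points. Roles and counters take $O(\mu\ln D)$ bits.

### B. Analysis

*Theorem 2:* On every region with $|Z|\ge1/D$, Algorithm 1 solves the task with probability at least $1-D^{-3}$. Uniformly over these regions,
$$
\mathbb E\tau=\tilde O\big(D+D^{2-1/(m-1)}/\mu\big). \tag{9}
$$
On each fixed solid region,
$$
\mathbb E\tau=\tilde O\Big(D+\frac D\mu\int_1^{2D}G_{\varepsilon/16}(x)\,dx\Big). \tag{10}
$$

*Proof:* Candidacy is decided before an offspring is seen, so the candidates are independent with law $P$. There are at most $4LD$ of them. Given a candidate $u$ and the past, its later strict dominators are independent and uniform on $\{z\in Z:z<u\}$.

*1) Purity.* Consider a trial of $u$. If $\mathcal H(u)<D^{-7}$, it succeeds with probability at most $(2L^2D^{-5})^L\le D^{-5}$.

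Otherwise, let $y$ attain $b(u)$. Shrink $[y,u]$ toward $y$ by the factor $\varepsilon/m$. Every point $z$ of the smaller box satisfies
$$
|[z,u]|\ge(1-\varepsilon/m)^mb(u)\ge(1-\varepsilon)b(u).
$$
By (3), each dominator falls in this box with probability at least $(\varepsilon/m)^m/\Lambda$. For large $C_1$, one of the first $L$ dominators does so except with probability $D^{-5}$.

In that case the winner $x$ of a successful trial has $|[x,u]|\ge(1-\varepsilon)b(u)$. Take $p\in PF$ with $p\le x$. Since $|[p,u]|\le b(u)$,
$$
\prod_i\frac{u_i-x_i}{u_i-p_i}\ge1-\varepsilon .
$$
Every factor is at most 1, so every factor is at least $1-\varepsilon$. This gives $x_i-p_i\le\varepsilon$ for all $i$.

*2) Completeness.* Let $A_k$ be the archive after stage $k$, and put $\theta=2^{-m-k}/\Lambda$. Every box in $Z$ of probability at least $\theta$ contains a product of open dyadic intervals of probability at least $4^{-m}\theta$. There are $D^{O(m)}$ such products. The candidates of stage $k$ miss a given one with probability at most $\exp(-8^{-m}L/\Lambda)$. So they hit all of them except with probability $D^{-5}$.

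A trial with $DDR(u)\le1/\theta$ expects at least $L^22^{-m}/\Lambda\ge2L$ dominators before its deadline. By the Chernoff bound it is abandoned with probability at most $e^{-L/4}\le D^{-5}$.

All the exceptional events above have total probability at most $D^{-3}$. Suppose none occurs, and let $r\in Z$ have $DDR(r)\le2^k$. By (3), some box $[y,r]\subset Z$ has probability at least $2^{-k}/\Lambda$. Let $w$ be its center.

The interior of $[w,r]$ contains a candidate $u$ of stage $k$. The box $[y,w]$ shows that $DDR(u)\le1/\theta$. If $u$ is skipped, it is itself a strict dominator of $r$ within $\rho_k$ of $A_k$. Otherwise its trial succeeds, and the winner is a strict dominator of $r$ within $\varepsilon/2$ of $A_k$.

Hence every $A_k$ is $(\rho_k,2^k)$-complete. In particular, $A_K$ solves the task.

*3) Number of evaluations.* Let $Y_k=\{u\in Z:d(u,A_{k-1})>\rho_k\}$, with $Y_1=Z$. Only candidates in $Y_k$ can start a trial in stage $k$. The trial of $u$ has expected length at most $L^2\min\{DDR(u),2^k\}$.

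Up to the last candidate of the stage, each offspring is either a candidate or is inspected by $J$ trials. At most $L^22^k$ offspring follow the last candidate. Given the earlier stages, the expected length of stage $k$ is therefore at most
$$
2L^22^k+\frac{L^32^k}{J}\int_{Y_k}\min\{DDR,2^k\}\,dP. \tag{11}
$$
This is always $\tilde O(4^k)$. The histories in which an earlier archive is incomplete thus contribute $O(1)$ in total, and we ignore them.

For (9), stage 1 costs $\tilde O(1)$. For $k\ge2$, apply Proposition 3 to $A_{k-1}$ with $t=2^{k-1}$, $\rho=\rho_{k-1}$ and $\eta=\varepsilon/(2K)$. Then sum (11) over the stages.

For (10), the stages with $k<K/2$ cost $\tilde O(D)$. By Property 1, for large $D$ the archive $A_{\lfloor K/4\rfloor}$ has a point within $5\varepsilon/8+\varepsilon/16$ of every point of the $PF$. For $k\ge K/2$ we have $\rho_k\ge3\varepsilon/4$, so $Y_k\subset R_{\varepsilon/16}$. The integral in (11) is then at most $1+\int_1^{2D}G_{\varepsilon/16}(x)\,dx$. ∎

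## VI. The Cost of the Weak Pareto Boundary

### A. Optimal Trade-offs

In this subsection $\mu_0\le\mu\le D$ and $S=\lceil\mu\ln^2D\rceil$. Let $T_Z(D,\mu)$ be the infimum of the expected number of evaluations on $Z$ over all valid $(\mu,S)$-algorithms. The infimum includes algorithms designed specially for $Z$, provided they remain valid.

*Theorem 3:*

(a) The smallest fixed evaluation budget for which a valid $(\mu,S)$-algorithm exists is
$$
\tilde\Theta\big(D+D^{2-1/(m-1)}/\mu\big).
$$

(b) Fix a region $Z$ of category $\nu$, with a patch of that category at a point farther than $3\varepsilon$ from the $PF$. Then
$$
T_Z(D,\mu)=\tilde\Theta\big(D+D^{2-1/\nu}/\mu\big),
$$
and Algorithm 1 attains this rate.

*Proof:* For (b), the lower bound follows from Theorem 1 and Proposition 1(a). The upper bound follows from (10) and Proposition 1(b).

For (a), stop Algorithm 1 after ten times the bound (9). By Markov's inequality it remains valid. For the lower bound, take
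$$
Z=\{z\in[0,1]^m:z_1+\dots+z_{m-1}\ge1/2\}.
$$
This region is of category $m-1$. Its $PF$ lies in $\{z_m=0\}$, and it has patches at every height $z_m\in(3\varepsilon,1)$. Apply (b). ∎

No point near a patch point is Pareto-optimal, since its free objectives can be lowered. The distance condition in (b) therefore holds for all small $\varepsilon$. Within this class, the category alone determines the exponent. The shape, size and location of the $WPB$ affect only the hidden factors and how small $\varepsilon$ and $1/D$ must be.

For irregular $WPB$s, the tail exponent of the DDR takes the place of $1/\nu$.

*Theorem 4:* Fix a solid region with a weakly Pareto-optimal point outside the closure of its $PF$. Put
$$
\alpha_\eta=\liminf_{t\to\infty}\frac{-\ln G_\eta(t)}{\ln t},\qquad
\alpha=\inf_{\eta>0}\alpha_\eta .
$$
For $0\le\beta<1$ and $\mu=\mu_0+\lceil D^\beta\rceil$,
$$
\sup_{0<\varepsilon<1/3}\ \limsup_{D\to\infty}\frac{\ln T_Z(D,\mu)}{\ln D}=\max\{1,\ 2-\alpha-\beta\}.
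$$

*Proof:* For every $a<\alpha$ we have $G_{\varepsilon/16}(t)=O(t^{-a})$. Substituting this in (10) gives the upper bound.

For small $\varepsilon$, the last claim of Theorem 1 gives the lower bound 1. Next, suppose that $\Phi_\eta(t)=O(t^{2-a})$ for some $a>0$. Then
$$
P(R_\eta\cap\{t<DDR\le2t\})=O(t^{-a}).
$$
By (2), the DDR is finite almost surely. Summing over dyadic ranges therefore gives $G_\eta(t)=O(t^{-a})$, so $a\le\alpha_\eta$. Hence
$$
\limsup_{t\to\infty}\frac{\ln\Phi_\eta(t)}{\ln t}\ge2-\alpha_\eta .
$$
Apply (7) with $\eta=3\varepsilon$ and let $\varepsilon\to0$. ∎

### B. The Dilemma at a Fixed Budget

The lower bound also constrains algorithms that make no claim of validity.

*Corollary 1:* Fix a region $Z$ with a patch of category $\nu$ in $R_{3\varepsilon}$. Suppose a $(\mu,S)$-algorithm uses $T$ evaluations, with $T$ large, and returns a pure set on $Z$ with probability at least $2/3$. Put $x=T(S+\mu)$. Then there are a region $Z'\subset Z$ and a set $X\subset Z'$ of diameter at most $\varepsilon$ with these properties:

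1. $X$ contains a Pareto-optimal point of $Z'$, and no point of $Z'\setminus X$ dominates a point of $X$.
2. On $Z'$, each offspring falls in $X$ with probability at least $x^{-\nu/(2\nu-1)}\ln^{-(m+2)}x$.
3. On $Z'$, with probability above $1/3$, the algorithm returns no point within $\varepsilon$ of $X$.

*Proof:* Take $D=x^{\nu/(2\nu-1)}\ln^{m+2}x$. By Proposition 1(a), the right side of (7) exceeds $T$. The proof of (7) used validity to ensure that "pure for $Z$" has probability at least $2/3$ on $Z$ and at most $1/3$ on every $Z_u$. Its only other use was the bound $\mathbb E\tau\ge2/3$, which holds here. So this property has probability above $1/3$ on some $Z_u$.

Take $Z'=Z_u$ and $X=\{z\in Z_u:z<u\}$. This set is downward closed in $Z'$, lies in $[u-\varepsilon\mathbf 1,u]$, and has probability at least $1/D$. A set that is pure for $Z$ stays farther than $2\varepsilon$ from $u$, and hence farther than $\varepsilon$ from $X$. ∎

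For constant $\mu$ and $S$, the expected number of visits to the missed set is at least $T^{(\nu-1)/(2\nu-1)}$ up to logarithmic factors. This grows polynomially for every $\nu\ge2$.

### C. Beyond Uniform Offspring

The lower bounds extend in two directions. We do not claim that either extension is tight.

*1) Adaptive variation with bounded bias.* Suppose an offspring has density proportional to $\omega$ on $Z$, where the algorithm chooses $\omega:[0,1]^m\to[1/\Gamma,1]$ from its current state. Assume its evaluation counter is included in its $S$ bits. Rejection sampling simulates each offspring with at most $\Gamma$ uniform ones in expectation and no further memory. Theorem 1 therefore holds with both bounds divided by $\Gamma$.

*2) Free choice of objective vectors.* Suppose the algorithm has unlimited memory and may also spend an evaluation on asking whether a chosen vector is feasible. Each sampled or queried point lies in at most $\kappa M$ notches. Averaging the coupling in the proof of Proposition 4 over $i$ gives $\kappa\,\mathbb E\tau\ge1/3$. By (8) and Proposition 1(a), a patch of category $\nu$ in $R_{3\varepsilon}$ still forces $\tilde\Omega(D^{1-1/\nu})$ expected evaluations.

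## VII. Conclusion

For uniform offspring on upward-closed regions, the category of a $WPB$ measures a difficulty that no selection rule avoids. For the regular $WPB$s of Definition 2, removing DRSs while remaining complete at sensitivity $D$ costs $D+D^{2-1/\nu}/\mu$ evaluations, up to logarithmic factors. Category $m-1$ is the worst case over all regions, and a single algorithm attains these rates.

The results concern fixed $m$ and $\varepsilon$. The hidden factors grow quickly with $m$, and Algorithm 1 has not been tested experimentally. The main open problem is the optimal trade-off when variation can exploit the structure of the decision space, as crossover and step-size adaptation do.
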